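\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand\sgn{\operatorname{sgn}}
\newcommand\tr{\operatorname{Tr}}
\newcommand\dd{\mathrm{d}}
\newcommand\R{\mathbb{R}}
\newcommand\PP{\mathbb{P}}
\newcommand\EE{\mathbb{E}}

\title{Grokking and error floors in learning algebraically decaying rules\\ with tensor networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine what becomes of grokking, understood as a transition to exactly zero test error, when a local rule on a binary chain acquires a tail of couplings $n^{-a}$ that makes it non-local. The student is the tensor-network attention model with open boundaries and bond dimension $d$. If the teacher's field is kept at distance $\varepsilon$ from zero, a single student can be exact on chains of all lengths if and only if $a>1$. The smallest such $d$ is asymptotic to $\ln^2(1/\varepsilon)/(2\pi^2(a-1))$ as $\varepsilon\to0$. With suitable fixed attention tensors of this size, gradient descent on the logistic loss groks with high probability, given enough samples. Without class separation, the least test error on uniform inputs in the thermodynamic limit is $\exp(-\pi\sqrt{|2a-1|d}+o(\sqrt d))$ for every $a>0$. For $a>1/2$, random coupling signs raise it to order $d^{1/2-a}$. The lower bounds hold for all tensors, and so for every training method.
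\end{abstract}

\tableofcontents

\section{Introduction}
Grokking is the late arrival of perfect generalisation in a model that already fits its training set \cite{power}. It has no counterpart in the classical teacher-student perceptron with continuous weights, whose error decays algebraically with the number of samples \cite{engel}. \v{Z}unkovi\v{c} and Ilievski \cite{ZI} traced the difference to the range of the teacher. A tensor network of finite bond dimension maps a local rule to linearly separable features, and training a classifier on them drives the test error to zero in finite time. The perceptron teacher, by contrast, depends weakly on every input. They closed by asking whether their grokking setup and tensor-network map extend to the algebraically decaying rules that lie between these cases.

The hard part of this question is to find what a tensor network \emph{cannot} do. It multiplies arbitrary input-dependent matrices, has real entries of unlimited precision, and only needs to get a sign right. Rank bounds, which are the usual tool for tensor networks, say nothing about signs. We prove lower bounds that allow for all three freedoms, and we match them by explicit constructions.

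\textbf{Main contributions--} We consider a local field plus a tail of couplings $n^{-a}$ on an open binary chain, and we exclude the case where the tail is too weak to make the rule non-local. Throughout, grokking means reaching exactly zero test error.
\begin{itemize}
\item With class separation $\varepsilon$, zero error on all chain lengths is possible exactly when $a>1$. The critical bond dimension is $(1+o(1))\ln^2(1/\varepsilon)/(2\pi^2(a-1))$ (Theorem~\ref{thm:grok}). With suitable fixed attention tensors, gradient descent on the logistic loss groks at this size (Proposition~\ref{prop:gd}).
\item Without separation, the error on uniform inputs has a positive floor in the thermodynamic limit. For every $a>0$ the floor is $\exp(-\pi\sqrt{|2a-1|d}+o(\sqrt d))$ (Theorem~\ref{thm:floor}). The hardest rule is therefore at $a=1/2$, and the exponent is symmetric under $a\leftrightarrow1-a$.
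\item For $a>1/2$ and couplings with random signs, the floor is almost surely of order $d^{1/2-a}$ (Theorem~\ref{thm:random}).
\end{itemize}

\textbf{Broader impact--} Our lower bounds use only that part of the input is summarised by $d$ real numbers, which are then tested by linear forms. They apply unchanged to site-dependent tensors and to a single linear recurrent layer with input-dependent transitions and a linear readout. Our optimal students are arbitrarily small perturbations of a bank of exponential filters. For power-law rules, input-dependent transitions thus give no gain in the leading constant.

\section{Related work}
We take the student and the notion of grokking from \cite{ZI}, where a rule of range $K$ is represented with bond dimension $4^K$. Grokking has since been proved in other solvable settings, for example ridge regression \cite{xu}, where the range of the rule plays no role.

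Exponential sums are the standard way to compress power laws \cite{beylkin,braess}, in particular in matrix product operators \cite{crosswhite,pirvu}. For recurrent networks, the cost of slowly decaying memory was studied in \cite{li,cao}. The closest result is due to Song \cite{song}. For forecasting with memory $n^{-a}$, $a>1$, it places the best error of a $d$-dimensional linear-state kernel between $c_1e^{-C_1\sqrt d}$ and $C_2e^{-c_2\sqrt d}$, using the rank of a Hankel matrix for the lower bound. We treat classification by arbitrary matrix products, cover all $a>0$, and find the constant in the exponent.

Root-exponential rates go back to Newman \cite{newman}, and the constants for rational approximation are classical \cite{ganelius,andersson}. Appendix~\ref{app:disc} adapts those methods and the Borsuk--Ulam argument of Fisher and Micchelli \cite{fisher}. We also use Esseen's Fourier method \cite{esseen} and G\"unt\"urk's one-bit quantiser \cite{gunturk}. We claim no novelty for these tools.

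Finally, our lower bounds concern exact and average-case sign-rank, for which counting sign patterns is a standard method \cite{alon,kamath,bindua}. The new step is to count patterns inside small cubes and compare the count with a fine-scale bound on the distribution of the teacher's fields (Lemmas~\ref{lem:count} and~\ref{lem:fourier}). This is what preserves the sharp constant.

\section{Learning algebraically decaying rules with shallow tensor networks}
\subsection{Long-range teacher model}
Fix $a>0$, an integer $K\ge0$, and any function $g:\{-1,1\}^{2K+1}\to\R$. For $x\in\{-1,1\}^M$ the teacher's field and label at site $i$ are
\begin{equation}\label{eq:teacher}
h_i=g(x_{i-K},\dots,x_{i+K})+\sum_{1\le j\le M,\ |j-i|>K}J_{|j-i|}x_j,\qquad y_i=\sgn h_i,\qquad J_n=n^{-a}.
\end{equation}
Arguments of $g$ outside the chain are set to $-1$, and $\sgn0=1$. For example, $g$ may be a multiple of rule 30.

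A weak tail may never change a label. We call the rule \emph{effectively local} if for some $n\ge K$ and all inputs
\[
\Big|g(x_{-K},\dots,x_K)+\sum_{K<|j|\le n}J_{|j|}x_j\Big|\ \ge\ 2\sum_{j>n}J_j .
\]
Away from the ends of the chain such a rule is a cellular automaton, which is the case studied in \cite{ZI}. Every other rule is called \emph{long-range}. This includes all rules with $a\le1$, and the pure power law ($K=0$, $g=0$) for every $a$. \emph{From now on the rule is long-range.} Positive constants $c,C$ may depend on $a,K,g$ and change from line to line.

\subsection{Uniform tensor-network student model}
A student of bond dimension $d$ consists of real $d\times d$ matrices $A_{\pm1},B_{\pm1}$ and vectors $v^{\rm L},v^{\rm R}\in\R^d$. It predicts $\hat y_i=\sgn\hat h_i$, where
\begin{equation}
\hat h_i=(v^{\rm L})^{\top}A_{x_1}\cdots A_{x_{i-1}}\,B_{x_i}\,A_{x_{i+1}}\cdots A_{x_M}v^{\rm R}.
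\end{equation}
The vectors on either side of $B_{x_i}$ are the left and right contexts. Normalising them, as in \cite{ZI}, does not change $\hat y_i$. The normalised output is $\langle B,Z_i\rangle$, where the unit vector $Z_i\in\R^{2d^2}$ is the tensor product of the normalised contexts and the one-hot encoding of $x_i$.

The test error on chains of length $M$ is $E=M^{-1}\sum_i\PP(\hat y_i\ne y_i)$ with $x$ uniform. Let $E_d(M)$ be its minimum over all students of bond dimension $d$, and put
\[
\underline E_d=\liminf_{M\to\infty}E_d(M),\qquad \overline E_d=\limsup_{M\to\infty}E_d(M).
\]

\subsection{Tensor network map}
An \emph{exponential sum with $n_*$ terms} is a sequence $\tilde J_n=\sum_{l\le n_*}c_l\lambda_l^{n-1}$ with real $c_l$ and $\lambda_l\in[0,1)$. Let $\tilde h_i$ be the field \eqref{eq:teacher} with $\tilde J$ in place of $J$.

\begin{lemma}\label{lem:map}
For every such sum and every $\zeta>0$ there is a student with $d\le n_*+2^{K+2}$ such that, for all $M,x,i$,
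\[
\langle B,Z_i\rangle=\vartheta_i(\tilde h_i+e_i)\quad\text{with}\quad \tfrac12\le\vartheta_i\le1,\quad |e_i|\le\zeta .
\]
\end{lemma}
\begin{proof}
Let $\mathbf e_w$ be an orthonormal basis indexed by the non-empty words of length at most $K$, and put $\mathbf e_w=0$ for longer words. For a symbol $x=\pm1$ define $N_x\mathbf e_w=\frac12\mathbf e_{xw}$ and
\[
\Lambda_x=\operatorname{diag}(\lambda_l)\oplus N_x\oplus N_x^\top,\qquad b_x=(x\mathbf 1,\mathbf e_x,0),\qquad b'_x=(x\mathbf 1,0,\mathbf e_x).
\]
Then $\|\Lambda_x\|<1$. Starting from zero at the ends of the chain, iterate $r\mapsto\Lambda_xr+b_x$ from the right and $\ell\mapsto\Lambda_x^\top\ell+b'_x$ from the left.

At site $i$, the vector $r$ contains the sums $\sum_{j\ge1}\lambda_l^{j-1}x_{i+j}$ and scaled indicators of the prefixes of $x_{i+1}\cdots x_M$ of length at most $K$. Every function of the first $K$ available symbols is affine in these indicators. The same holds on the left. Hence $\tilde h_i=(1,\ell)^\top\tilde B_{x_i}(1,r)$ for suitable $\tilde B_{\pm1}$.

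Let both boundary vectors be the first basis vector, and for small $\delta>0$ put
\[
A_x=\begin{pmatrix}1&\delta b_x'^\top\\ \delta b_x&\Lambda_x\end{pmatrix},\qquad B_x=D^{-1}\tilde B_xD^{-1},\qquad D=\operatorname{diag}(1,\delta,\dots,\delta).
\]
The matrix $A_x$ sends $(1,\delta r)$ to a multiple of $(1,\delta r')$, with $r'=(\Lambda_xr+b_x)/(1+\delta^2b'_x\cdot r)$. For small $\delta$ this map preserves a fixed large ball, on which the denominator is positive. There it differs from the affine contraction by $O(\delta^2)$. The orbits therefore differ by $O(\delta^2)$ uniformly in the length. The left context is treated in the same way, and the normalising factors tend to one as $\delta\to0$.
\end{proof}

\subsection{Cutting the chain}
Cut the chain after site $i_0$ and write $x=(w,z)$. For $K\le m<i_0$,
\begin{equation}\label{eq:cut}
h_{i_0-m}=U_m(w)+V_m(z),\qquad V_m(z)=\sum_{j\ge1}J_{m+j}z_j,\qquad \hat h_{i_0-m}=\langle\ell_m(w),r(z)\rangle .
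\end{equation}
The right context $r(z)\in\R^d$ is the same for all $m$. This is the only property of the student used in the lower bounds. By Sauer's lemma, the signs of $n\ge d$ linear forms on $\R^d$ take at most
\begin{equation}\label{eq:sauer}
\textstyle\sum_{j\le d}\binom nj\le(en/d)^d
\end{equation}
patterns. In particular, all $2^k$ patterns of $k$ forms can occur only if $d\ge k$.

Given offsets $m_1,\dots,m_k\le M/4$, with $M$ large, averaging over $i_0$ yields a cut $M/3\le i_0\le2M/3$ with
\begin{equation}\label{eq:avg}
\textstyle\sum_{l\le k}\PP(\hat y_{i_0-m_l}\ne y_{i_0-m_l})\le4kE .
\end{equation}
For $a>1/2$, as both parts of the chain grow, the fields converge in law to the corresponding infinite series $U_m^\infty,V_m^\infty$. The next lemma is proved in Appendix~\ref{app:fields}.

\begin{lemma}\label{lem:density}
Let $a>1/2$. The series $\sum_{n>K}J_nx_n$ has a bounded density. There are $c_1,R>0$ such that, for all large $m$, the density of $U_m^\infty$ is at least $2c_1$ on $[-2R,2R]$.
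\end{lemma}

The constants in our theorems come from two matching statements about the couplings, proved in Appendix~\ref{app:disc}. In both, $p\in\{1,2\}$ and $\gamma=|a-1/p|>0$. We write $\psi_m=(J_{m+j})_{j\ge1}$.

\begin{lemma}\label{lem:sum}
For large $L$ there are exponential sums $\tilde J$ with at most $L^2/(2\pi^2\gamma)+CL\ln L$ terms and the following properties.
\begin{enumerate}
\item[(a)] If $a>1/p$, then $\|J-\tilde J\|_p\le L^Ce^{-L}$.
\item[(b)] If $p=2$, $a<1/2$ and $M$ is large given $L$, then $\|(J_n-\tilde J_n)_{n\le M}\|_2\le L^Ce^{-L}M^\gamma$. Here $\tilde J$ depends on $M$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:shift}
Let $k$ be large.
\begin{enumerate}
\item[(a)] If $a>1/p$ and $m_0\ge8$, there are integers $m_1,\dots,m_k\ge m_0$ such that, for all $\xi\in\R^k$,
\[
\Big\|\sum_l\xi_l\psi_{m_l}\Big\|_p\ge\rho\|\xi\|_1,\qquad \rho=c\,k^{-4}m_0^{-\gamma}e^{-\pi\sqrt{2\gamma k}} .
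\]
\item[(b)] If $p=2$, $a<1/2$ and $M$ is large given $k$, there are integers $K\le m_l\le M/4$ such that, for all $\xi\in\R^k$,
\[
\Big\|\Big(\sum_l\xi_lJ_{m_l+j}\Big)_{j\le M/4}\Big\|_2\ge\rho M^\gamma\|\xi\|_1,\qquad \rho=c\,k^{-5}e^{-\pi\sqrt{2\gamma k}} .
\]
\end{enumerate}
\end{lemma}

\section{Grokking with class separation}
The grokking setup of \cite{ZI} assumes a gap between the classes. We impose one by keeping only the examples with $|h_i|\ge\varepsilon$. The \emph{critical bond dimension} $d_c(\varepsilon)$ is the least $d$ for which a single student labels all these examples correctly, on chains of every length.

\subsection{Critical bond dimension}
\begin{theorem}\label{thm:grok}
Let the rule be long-range. If $0<a\le1$, then $d_c(\varepsilon)=\infty$ for every $\varepsilon>0$. If $a>1$, then
\[
d_c(\varepsilon)=(1+o(1))\,\frac{\ln^2(1/\varepsilon)}{2\pi^2(a-1)}\qquad(\varepsilon\to0).
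\]
\end{theorem}
For comparison, truncating the tail gives a local rule of range of order $\varepsilon^{-1/(a-1)}$, and the generic construction for local rules is exponential in this range.

\begin{proof}
\textbf{Upper bound for $a>1$--} Apply Lemma~\ref{lem:sum}(a) with $p=1$ and $L=\ln(1/\varepsilon)+C\ln\ln(1/\varepsilon)$, so that $\|J-\tilde J\|_1\le\varepsilon/8$. Then $|h_i-\tilde h_i|\le\varepsilon/4$. Lemma~\ref{lem:map} with $\zeta=\varepsilon/4$ gives a student of the stated size with
\begin{equation}\label{eq:margin}
y_i\langle B,Z_i\rangle\ge\varepsilon/4\quad\text{whenever }|h_i|\ge\varepsilon .
\end{equation}

\textbf{Criterion for the lower bounds--} Suppose that on one chain, with one cut, we find offsets $m_l$ and left parts $w_l$, $l\le k$, with the following property. For each $\sigma\in\{-1,1\}^k$ some right part $z$ satisfies
\begin{equation}\label{eq:shatter}
\sigma_l\big(U_{m_l}(w_l)+V_{m_l}(z)\big)\ge\varepsilon\qquad(l\le k).
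\end{equation}
Then the forms $\ell_{m_l}(w_l)$ of an exact student realise all sign patterns, so $d_c(\varepsilon)\ge k$.

\textbf{Lower bound for $a>1$--} Fix $\eta>0$, put $m_0=\lceil e^{\eta\sqrt k}\rceil$, and take $m_l$ and $\rho$ from Lemma~\ref{lem:shift}(a) with $p=1$. The compact convex set $\{(V_{m_l}(u))_l:u\in[-1,1]^{\mathbb N}\}$ has support function $\|\sum\xi_l\psi_{m_l}\|_1$, so it contains $[-\rho,\rho]^k$. For each $\sigma$ there is thus $u\in[-\frac12,\frac12]^{\mathbb N}$ with $V_{m_l}(u)=\sigma_l\rho/2$.

We round $u$ to a binary sequence by the method of \cite{gunturk}. Fix an integer $r$. Choose positive integers $n_1,\dots,n_r$ and weights $\alpha_i$ with $\sum|\alpha_i|\le3/2$ and $\sum\alpha_iP(n_i)=P(0)$ for all polynomials of degree below $r$. The Lagrange weights for $n_i=Q^i$ do this for large $Q$, since they tend to $(1,0,\dots,0)$. Put $v_j=0$ for $j\le0$, and define
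\[
s_j=u_j+\sum_i\alpha_iv_{j-n_i},\qquad z_j=\sgn s_j,\qquad v_j=s_j-z_j .
\]
By induction $|s_j|\le2$ and $|v_j|\le1$. Taylor's theorem gives
\[
|V_m(u)-V_m(z)|=\Big|\sum_{j\ge1}v_j\Big(J_{m+j}-\sum_i\alpha_iJ_{m+j+n_i}\Big)\Big|\le C_r\,m^{-r}.
\]
Choose $r$, depending only on $a$ and $\eta$, so that $C_rm_0^{-r}\le\rho/8$ for large $k$.

Truncating these $2^k$ sequences at a common large length leaves $\sigma_lV_{m_l}(z)\ge\rho/4$. If the left part is long enough, Lemma~\ref{lem:density} provides $w_l$ with $|U_{m_l}(w_l)|\le\rho/8$. So \eqref{eq:shatter} holds whenever $\varepsilon\le\rho/8$. Since $\ln(1/\rho)=(\pi\sqrt{2(a-1)}+(a-1)\eta+o(1))\sqrt k$ and $\eta$ is arbitrary, the lower bound follows.

\textbf{Case $a\le1$--} Fix $k$ and put $H=2\varepsilon+4k+4$. We choose offsets $m_l\ge K$ and successive integer intervals $I_1<\dots<I_k$ in turn. For $l>1$, take $m_l$ so large that $J_{m_l+1}\max I_{l-1}\le1$. Then take $I_l$ so far out that $J_{m_l+j}\ge\frac9{10}J_j$ on it, and of such a length that
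\[
4^{k-l}H\le\sum_{j\in I_l}J_j\le4^{k-l}H+1 .
\]
This is possible because $\sum J_j=\infty$.

Let $z$ end at $\max I_k$. Put $z_j=\sigma_l$ on $I_l$, and let the signs alternate in each of the at most $k$ gaps. A gap contributes at most $1$ to $|V_{m_l}|$, and so do all the intervals before $I_l$ together. Hence
\[
\sigma_lV_{m_l}(z)\ge\big(\tfrac9{10}-\tfrac13\big)4^{k-l}H-2k-1\ge\varepsilon+1 .
\]
On a long left part we can arrange $|U_{m_l}(w_l)|\le1$: fix the spins from site $i_0-m_l-K$ to the cut, and choose each further spin to oppose the running sum. Thus \eqref{eq:shatter} holds for every $k$.
\end{proof}

\subsection{Grokking probability}
Fix the attention tensors and boundary vectors. Train $B$ from any initial value by gradient descent with step one on the logistic loss $N^{-1}\sum\ln(1+e^{-y\langle B,Z\rangle})$ of $N$ independent samples. If the samples are strictly separable, then $B(t)/\|B(t)\|$ converges to their maximum-margin direction \cite[Theorem 3]{soudry}.

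\begin{proposition}\label{prop:gd}
Let $a>1$, and use the attention tensors constructed for Theorem~\ref{thm:grok}. Take any distribution of examples $(M,x,i)$ with $|h_i|\ge\varepsilon$. With probability at least $1-C'e^{-c'N}$, the test error on this distribution is exactly zero at all times after some finite $t_\epsilon$. The constants $c',C'>0$ depend on the rule, $\varepsilon$ and the distribution.
\end{proposition}
\begin{proof}
The support $\mathcal Z$ of $yZ$ is compact. By \eqref{eq:margin}, some unit vector has a margin $\theta>0$ on it. Cover $\mathcal Z$ by finitely many balls of radius $\theta/4$ centred in $\mathcal Z$. With the stated probability, each ball contains a sample. The maximum-margin direction has margin at least $\theta$ on the samples, and so at least $\theta/2$ on $\mathcal Z$. Eventually $B(t)/\|B(t)\|$ is within $\theta/4$ of this direction.
\end{proof}

\section{Test error without class separation}
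\subsection{Error floor}
\begin{theorem}\label{thm:floor}
For every $a>0$ and every long-range rule,
\[
\lim_{d\to\infty}\frac{\ln\underline E_d}{\sqrt d}=\lim_{d\to\infty}\frac{\ln\overline E_d}{\sqrt d}=-\pi\sqrt{|2a-1|}.
\]
At $a=1/2$ we have, more precisely, $\underline E_d\ge d^{-C}$ for large $d$.
\end{theorem}
In this subsection $p=2$, so that $2\gamma=|2a-1|$.

\paragraph{Upper bound}
There is nothing to prove at $a=1/2$. Otherwise take the student of Lemma~\ref{lem:map}, and put $\Delta=\|(J_n-\tilde J_n)_{n\le M}\|_2$. We claim that, as $M\to\infty$,
\begin{equation}\label{eq:upper}
E\le\frac1M\sum_i\PP(y_i\hat h_i\le0)\le\frac{C(\Delta+\zeta)}{\max(1,M^{1/2-a})}+o(1).
\end{equation}
Write $\tilde h_i-h_i=D^{\rm L}+D^{\rm R}$, separating the spins to the left and right of $i$. If $y_i\hat h_i\le0$, then $|h_i|\le2|D^{\rm R}|+\zeta$ or $|h_i|\le2|D^{\rm L}|+\zeta$. For the first event, condition on all $x_j$ with $j\ge i-K$. This fixes $D^{\rm R}$, and $h_i$ becomes a constant plus the left tail sum.

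That sum falls in a given interval of length $u$ with probability at most $Cu+o(1)$ as $i\to\infty$ if $a>1/2$, by Lemma~\ref{lem:density}. If $a<1/2$, the probability is at most $C(u+1)i^{a-1/2}$, by the Berry--Esseen theorem. Now use $\EE|D^{\rm R}|\le\Delta$ and average over $i$. The second event is symmetric, which proves \eqref{eq:upper}.

Lemma~\ref{lem:sum} with $L=\pi\sqrt{2\gamma d}-C\ln d$ and a small $\zeta$ now gives $\overline E_d\le d^Ce^{-\pi\sqrt{2\gamma d}}$.

\paragraph{Counting in small cubes}
An accurate student must locate $k$ fields $V_m$ to precision $\delta$ using linear tests on $d$ numbers. The following lemma shows that this is impossible when $k$ slightly exceeds $d$ and the fields fluctuate on a larger scale in every direction. A \emph{grid interval} is $[n\delta,(n+1)\delta)$ with $n\in\mathbb Z$, and a \emph{grid cube} is a product of $k$ of them.

\begin{lemma}\label{lem:count}
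Let $k>d$, let $\rho/\delta$ be a positive integer, and let $\Sigma\succeq\rho^2\mathbb 1$ be a symmetric $k\times k$ matrix. Let $w,z$ be independent and finite-valued, with $U(w),V(z)\in\R^k$ and $\ell_l(w),r(z)\in\R^d$. Suppose that, for some $c_1,R>0$,
\begin{enumerate}
\item[(i)] $\PP(-U_l\in I)\ge c_1\delta$ for every $l$ and every grid interval $I$ meeting $[-R,R]$;
\item[(ii)] $\PP(V\in Q)\le(8\delta)^k/\sqrt{\det\Sigma}$ for every grid cube $Q$ meeting $[-R,R]^k$;
\item[(iii)] $\PP(\|V\|_\infty<R,\ V^\top\Sigma^{-1}V<4k)\ge1/2$.
\end{enumerate}
There is an absolute constant $C_0$ such that $(\rho/\delta)^{k-d}\ge C_0^k$ implies
\[
\sum_{l\le k}\PP\big(\sgn\langle\ell_l,r\rangle\ne\sgn(U_l+V_l)\big)\ge c_1\delta/4 .
\]
\end{lemma}
\begin{proof}
Suppose the sum is smaller. For each pair $(l,I)$ in (i), choose $w_{l,I}$ with $\theta_{l,I}=-U_l(w_{l,I})\in I$ so as to minimise the $l$-th error probability conditional on $w$. By (i), these conditional probabilities sum to less than $1/4$ over all pairs. So with probability above $1/4$ the input $z$ is \emph{good}: it satisfies the event in (iii), and
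\[
\sgn\langle\ell_l(w_{l,I}),r(z)\rangle=\sgn(V_l(z)-\theta_{l,I})\quad\text{for all }(l,I).
\]

Group the grid cubes into large cubes of side $\rho$, and fix a large cube. At most $k\rho/\delta$ pairs $(l,I)$ have $I$ inside its $l$-th side. For a good $z$ with $V(z)$ in this cube, the signs of these tests locate each $V_l$ within two adjacent grid intervals. By \eqref{eq:sauer}, the good values of $V$ in the large cube occupy at most
\[
2^k(ek/d)^d(\rho/\delta)^d\le(2e)^k(\rho/\delta)^d
\]
grid cubes.

A large cube has diameter $\rho\sqrt k$, and $\Sigma\succeq\rho^2\mathbb 1$. If it meets $\{V^\top\Sigma^{-1}V<4k\}$, it therefore lies in $\{V^\top\Sigma^{-1}V\le9k\}$. This ellipsoid has volume at most $(18\pi e)^{k/2}\sqrt{\det\Sigma}$. Multiplying the number of large cubes, the number of grid cubes in each, and the bound (ii), we get
\[
\tfrac14<\big(16e\sqrt{18\pi e}\big)^k(\delta/\rho)^{k-d}.
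\]
This is false for $C_0=64e\sqrt{18\pi e}$.
\end{proof}

For $a>1/2$, hypothesis (ii) concerns scales far below the reach of the central limit theorem. The next lemma is proved in Appendix~\ref{app:fields}.

\begin{lemma}\label{lem:fourier}
Fix $a>1/2$ and $\eta,C'>0$, and let $k$ be large. Let $m_1,\dots,m_k\ge m_0\ge e^{\eta\sqrt k}$, and suppose that $V=(V^\infty_{m_l})_l$ has an invertible covariance matrix $\Sigma$. Then every closed cube $Q$ of side $\delta\in[e^{-C'\sqrt k},1]$ satisfies $\PP(V\in Q)\le(7\delta)^k/\sqrt{\det\Sigma}$.
\end{lemma}

\paragraph{Lower bound}
Fix $\eta\in(0,1)$. Let $d$ be large, and put $k=\lceil(1+\eta)d\rceil$ and $\delta=\rho/\lceil C_0^{2/\eta}\rceil$, so that $(\rho/\delta)^{k-d}\ge C_0^k$. In each case below we specify $\rho$ and offsets $m_l$, take an optimal student, and choose a cut satisfying \eqref{eq:avg}. We then verify (i)--(iii) for large $M$. Lemma~\ref{lem:count} gives
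\begin{equation}\label{eq:lower}
\underline E_d\ge c_1\delta/(16k).
\end{equation}
The hypotheses involve finitely many events. By the portmanteau theorem, it suffices to check them with some slack for the limiting laws.

\textbf{Case $a>1/2$--} Take $m_l$ and $\rho$ from Lemma~\ref{lem:shift}(a) with $m_0=\lceil e^{\eta\sqrt k}\rceil$. Let $\Sigma$ be the covariance of $(V_{m_l}^\infty)_l$. It is the Gram matrix of the $\psi_{m_l}$, so $\Sigma\succeq\rho^2\mathbb 1$. Lemma~\ref{lem:density} gives (i) with fixed $c_1$ and $R$, and Lemma~\ref{lem:fourier} gives (ii). For (iii), use Markov's inequality with $\EE V^\top\Sigma^{-1}V=k$ and $\EE\|V\|_2^2\le Ckm_0^{1-2a}=o(1)$. Thus
\[
\ln\underline E_d\ge-(\pi\sqrt{2\gamma}+\gamma\eta+o(1))\sqrt{(1+\eta)d},
\]
and we let $\eta\to0$.

\textbf{Case $a<1/2$--} Take $m_l$ and $\rho$ from Lemma~\ref{lem:shift}(b), and divide all fields by $M^\gamma$. Then $V$ has covariance at least $\rho^2\mathbb 1$, with diagonal entries at most $C$. Each $U_{m_l}$ has variance in $[c,C]$, because $i_0-m_l\ge M/12$. Every single term, including $g$, tends to zero.

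Pass to a subsequence of $M$ that realises $\underline E_d$ and along which the covariances converge. By the central limit theorem, $V$ and each $U_{m_l}$ have centred Gaussian limits. Let $\Sigma$ be the limiting covariance of $V$. The Gaussian density bound gives (ii). Taking $R=C\sqrt{\ln k}$ gives (iii), and then (i) holds with $c_1=k^{-C}$. Now \eqref{eq:lower} and $\eta\to0$ give the claim.

\textbf{Case $a=1/2$--} Take $m_l=\lfloor M^{l/(k+1)}\rfloor$, and divide all fields by $\sqrt{\ln M}$. The variance of $U_{m_l}$ tends to $1+l/(k+1)$. The covariance of $V$ tends to $\Sigma_{ll'}=1-\max(l,l')/(k+1)$. This is the covariance of a random walk with step variance $1/(k+1)$, so $\Sigma\succeq\rho^2\mathbb 1$ for $\rho=1/(2\sqrt{k+1})$. The Gaussian argument above with $\eta=1/2$ gives $\underline E_d\ge d^{-C}$. This completes the proof of Theorem~\ref{thm:floor}.\qed

\subsection{Learning curve}
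Gradient descent attains the exponent of Theorem~\ref{thm:floor} by training the classifier alone.

\begin{proposition}\label{prop:curve}
Let $a\ne1/2$. Given $N$, there is a bond dimension $d=(1+o(1))\ln^2N/(\pi^2|2a-1|)$ with the following property. For all large $M$ and suitable fixed attention tensors, logistic gradient descent on $N$ uniform samples $(x,i)$ reaches test error $O(N^{-1}\ln^5N)$, with probability tending to one as $N\to\infty$.
\end{proposition}
\begin{proof}
Use Lemma~\ref{lem:sum} with $L=\ln N+C\ln\ln N$. By \eqref{eq:upper}, some classifier has $y\langle B,Z\rangle>0$ except with probability $1/(N\ln N)$. The samples are therefore strictly separable with probability $1-o(1)$, and gradient descent then reaches zero training error. With probability $1-1/N$, every consistent half-space in $\R^{2d^2}$ has error $O(d^2\ln N/N)$ \cite{blumer}.
\end{proof}
By Theorem~\ref{thm:floor}, no smaller leading constant in $d$ allows this error.

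\subsection{Couplings with random signs}
The teachers of statistical learning theory have random weights. We therefore also consider $J_n=\omega_nn^{-a}$ with independent uniform signs $\omega_n$. The signs do not change the law of any single field. The definition of a long-range rule (applied to $|J_n|$), Lemma~\ref{lem:density} and \eqref{eq:upper} thus carry over.

\begin{theorem}\label{thm:random}
Let $a>1/2$ and let the rule be long-range. For almost every $\omega$ and all large $d$,
\[
c\,d^{1/2-a}\le\underline E_d\le\overline E_d\le C\,d^{1/2-a}.
\]
\end{theorem}
\begin{proof}
\textbf{Upper bound--} Put $n=d-2^{K+2}$, and interpolate $J_1,\dots,J_n$ by an exponential sum with $n$ distinct nodes. This sum obeys a linear recurrence whose coefficients vanish as the nodes tend to zero. It therefore converges in $\ell^2$ to the truncation of $J$. Apply \eqref{eq:upper} with $\Delta\le Cn^{1/2-a}$.

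\textbf{Covariance of the fields--} Put $\varsigma=n^{1/2-a}$ and $V=(V_m)_{n<m\le2n}$. Its covariance is $\Sigma=HH^\top$ with $H=(J_{m+j})$. On long chains the diagonal entries lie in $[c\varsigma^2,C\varsigma^2]$. For $m\ne m'$ the products $\omega_{m+j}\omega_{m'+j}$ are orthogonal, so $\EE_\omega\Sigma_{mm'}^2\le C\varsigma^4/n$. Hence $\EE_\omega\tr\Sigma^2\le Cn\varsigma^4$ on the infinite chain.

The Schatten norm $(\tr\Sigma^2)^{1/4}$ of $H$ is a convex $\varsigma$-Lipschitz function of $\omega$. By Talagrand's inequality \cite{talagrand}, it exceeds its median by $u\varsigma$ with probability at most $Ce^{-cu^2}$. Take $u=n^{1/4}$. The Borel--Cantelli lemma shows that almost surely
\[
\tr\Sigma^2\le Cn\varsigma^4\quad\text{for all large }n.
\]
Deleting columns of $H$ preserves this bound, so it also holds on finite chains.

\textbf{Lower bound--} Let $n$ be a large constant multiple of $d$, and let $\eta>0$ be small. Suppose $E\le c_1\eta^3\varsigma/4$ on a long chain, and choose a cut as in \eqref{eq:avg}. Lemma~\ref{lem:density} gives $\PP(|U_m|\le\eta\varsigma)\ge c_1\eta\varsigma$. So there are left parts $w_m$ with $|U_m(w_m)|\le\eta\varsigma$ whose conditional error probabilities $e_m$ satisfy $\sum e_m\le\eta^2n$.

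Let $\sigma(z)\in\{-1,1\}^n$ collect the student's predictions for these left parts. Then
\[
\sigma_mV_m\ge|V_m|-2\eta\varsigma-2|V_m|\mathbb 1_{\rm error}.
\]
By the Khintchine and Cauchy--Schwarz inequalities, $\EE\langle\sigma,V\rangle\ge(c-C\eta)n\varsigma\ge c_2n\varsigma$ once $\eta$ is small.

Let $\Pi$ project on the eigenvalues of $\Sigma$ above $D\varsigma^2$. Then $\EE\|\Pi V\|_2^2\le\tr\Sigma^2/(D\varsigma^2)\le Cn\varsigma^2/D$. For a fixed sign vector $\sigma'$, the variable $\langle\sigma',V-\Pi V\rangle$ is a Rademacher sum of variance at most $Dn\varsigma^2$. By \eqref{eq:sauer}, $\sigma(z)$ takes at most $(en/d)^d$ values. The sub-Gaussian maximal inequality therefore gives
\[
c_2\le\frac{\EE\langle\sigma,V\rangle}{n\varsigma}\le\frac C{\sqrt D}+\sqrt{2D\,\frac dn\ln\frac{en}d}.
\]
Choosing first $D$ and then $n/d$ large gives a contradiction.
\end{proof}

\section{Summary and discussion}
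\paragraph{Grokking beyond local rules} The grokking setup of \cite{ZI} extends to power-law rules exactly when the couplings are summable. A class separation $\varepsilon$ then costs a bond dimension of order $\ln^2(1/\varepsilon)$. For $a\le1$, no fixed separation and no finite bond dimension give zero error on all lengths.

\paragraph{Error floors} Without separation the tensor-network map is only approximate, and the relevant exponent is $a=1/2$. For $a\ne1/2$, accuracy $E$ needs $d\sim\ln^2(1/E)/(\pi^2|2a-1|)$. For $a>1/2$ the states are spent on ever longer distances. For $a<1/2$, where each spin has vanishing influence, they are spent on ever shorter fractions of the chain. Theorem~\ref{thm:random} shows that this efficiency comes from the regularity of the couplings as well as their decay.

\paragraph{Limitations} Our training results use constructed attention tensors and the logistic loss, whereas \cite{ZI} uses the square loss. We do not show that training finds these tensors, and we do not estimate the grokking time. At $a=1/2$ we prove only a lower bound and do not know whether the floor tends to zero. Closed boundary conditions and stacks of layers are not covered.

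\appendix

\section{Exponential sums and shifts of a power law}\label{app:disc}
Parametrise $\lambda\in[0,1)$ by $\lambda=\tanh(s/2)$, so that $e^{-s}\le1-\lambda\le2e^{-s}$. We regard a measure on $[0,1)$ also as a measure in $s$. Its moment sequence $\hat\mu=(\int\lambda^j\dd\mu)_{j\ge0}$ satisfies $\|\hat\mu\|_p\le\int e^{s/p}\dd|\mu|$.

The couplings $(J_{j+1})_{j\ge0}$ are the moments of
\[
\dd\mu_a=\Gamma(a)^{-1}(\ln1/\lambda)^{a-1}\dd\lambda .
\]
This probability measure has density comparable to $e^{-as}$ for $s\ge1$. For $0<q<1$, its image $\mu_{a,q}$ under $\lambda\mapsto q\lambda$ has moments $q^jJ_{j+1}$. Both measures satisfy
\begin{equation}\label{eq:tail}
\mu\{s\ge l\}\le Ce^{-al}\qquad(l\ge0).
\end{equation}
If $a<1$, comparing densities shows that $\mu_{a,q}\ge\mu_a$ on $(0,q)$. We put $\beta=a-1/p$, so $\gamma=|\beta|$.

We need two facts about a Blaschke product $b(z)=\sum b_jz^j=\pm\prod_{i\le n}(z-\alpha_i)/(1-\bar\alpha_iz)$, with $|\alpha_i|<1$. First, $\|b'\|_{H^1}=n$, so Hardy's inequality gives
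\begin{equation}\label{eq:wiener}
\textstyle\sum_j|b_j|\le1+\pi n .
\end{equation}
Second, let $\kappa(u)=-\ln|\tanh(u/2)|$, which has $\int_\R\kappa=\pi^2/2$. With $s_i=\ln|(1+\alpha_i)/(1-\alpha_i)|$,
\begin{equation}\label{eq:green}
\ln|b(\lambda)|\ge-\textstyle\sum_i\kappa(s-s_i),
\end{equation}
with equality if the zeros are real. Indeed, for $v=(1-\alpha_i)/(1+\alpha_i)$, the $i$-th factor has modulus $|e^{-s}-v|/|e^{-s}+\bar v|\ge\big|e^{-s}-|v|\big|/(e^{-s}+|v|)$.

\subsection{Proof of Lemma~\ref{lem:sum}}
Let $I\subset[0,\infty)$ be an interval of length $L/\gamma$, and put $W=\max_Ie^{-\beta s}$. Let $\mu$ be a positive measure on $I$ with infinite support that satisfies \eqref{eq:tail}. We construct a measure $\nu$, with the required number of atoms, such that
\begin{equation}\label{eq:quad}
\|\hat\mu-\hat\nu\|_p\le L^CWe^{-L}.
\end{equation}

\paragraph{Choice of zeros} Write $e^{-\beta s}=We^{-L}e^{f(s)}$. The function $f$ is affine and ranges from $0$ to $L$ on $I$. Enlarge $I$ by $\ln L$ at both ends. Let $\varrho=\frac2{\pi^2}(f+\gamma\ln L)\ge0$ on the enlarged interval, and $\varrho=0$ elsewhere. Its integral is $L^2/(\pi^2\gamma)+O(L\ln L)$. Choose points $s_i$ whose counting function differs from the primitive of $\varrho$ by at most one.

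The even function $\min(\kappa(u),\ln L)\mathbb 1_{|u|\le\ln L}$ has total variation $2\ln L$ and integral at least $\pi^2/2-C/L$. For $s\in I$, the density $\varrho$ is affine on $[s-\ln L,s+\ln L]$. Integration by parts therefore gives
\[
\sum_i\kappa(s-s_i)\ge\varrho(s)(\pi^2/2-C/L)-2\ln L\ge f(s)-C\ln L .
\]
Put $r=\lfloor a\rfloor+1$. Add to the points $r$ copies of each integer $l\ge0$ for which $[l,l+1]$ meets $I$. If necessary add one more point, so that their number is even, say $2n$. Then $n\le L^2/(2\pi^2\gamma)+CL\ln L$. The Blaschke product $b$ with zeros $\alpha_i=\tanh(s_i/2)$ satisfies $|b|\le L^Ce^{-f}$ on $I$.

\paragraph{Quadrature} Let $Q(\lambda)=\prod(1-\alpha_i\lambda)$. Take the $n$-point Gauss quadrature for $\dd\mu/Q$, and multiply its weights by the values of $Q$. This gives a positive measure $\nu$, with atoms interior to the convex hull of the support of $\mu$. The difference $\mu-\nu$ annihilates every $P/Q$ with $\deg P<2n$.

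For an added integer $l$ and $\alpha=\tanh(l/2)$, the function $((1-\alpha)/(1-\alpha\lambda))^r$ has this form. It is comparable to $\min(1,e^{r(s-l)})$. Since $r>a$, \eqref{eq:tail} yields
\[
\nu\{s\ge l\}\le C\sum_{l'=0}^le^{r(l'-l)}e^{-al'}\le Ce^{-al}.
\]
Summing over the $O(L)$ unit intervals meeting $I$ gives $\int|b|e^{s/p}\dd(\mu+\nu)\le L^CWe^{-L}$.

Because $b(1/z)=1/b(z)$, the function $\lambda\mapsto(1-b(z)b(\lambda))/(1-z\lambda)$ also has the form $P/Q$ with $\deg P<2n$. Hence, for $|z|<1$,
\[
\int\frac{\dd(\mu-\nu)(\lambda)}{1-z\lambda}=b(z)\int\frac{b(\lambda)\,\dd(\mu-\nu)(\lambda)}{1-z\lambda}.
\]
The left side is the generating function of $\hat\mu-\hat\nu$. Taking $\ell^p$ norms of the coefficients and using \eqref{eq:wiener} proves \eqref{eq:quad}.

\paragraph{Application} For (a), restrict $\mu_a$ to $I=[0,L/\gamma]$, where $W=1$. For (b), put $q=e^{-1/M}$ and restrict $\mu_{a,q}$, which is supported on $s\le\ln3M$, to $I=[\ln3M-L/\gamma,\ln3M]$. Here $W=(3M)^\gamma$. In both cases, by \eqref{eq:tail}, the discarded part has moments of norm at most $CWe^{-L}$. In (b) we finally divide the $j$-th moment by $q^j$, which is at least $1/e$ for $j<M$. The new nodes $\lambda_l/q$ are still below one.\qed

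\subsection{Proof of Lemma~\ref{lem:shift}}
Let $I\subset[0,\infty)$ be an interval of length $T=\lceil\pi\sqrt{2k/\gamma}\rceil$, and put
\[
W=\max_Ie^{-\beta s},\qquad \rho_0=We^{-\pi\sqrt{2\gamma k}}.
\]
Let $\mu$ be a positive measure with $\int e^{s/p}\dd\mu<\infty$ and with density at least $ce^{-as}$ on $I$. Let $\tau$ be the shift $(\tau\psi)_j=\psi_{j+1}$. We show that there are $n_1,\dots,n_k\ge0$ with
\begin{equation}\label{eq:indep}
\Big\|\sum_l\xi_l\tau^{n_l}\hat\mu\Big\|_p\ge ck^{-4}\rho_0\|\xi\|_1\qquad(\xi\in\R^k).
\end{equation}

\paragraph{Blaschke products} Let $b$ have real coefficients and degree at most $k$. By \eqref{eq:green},
\[
\frac1T\int_I\ln(b^2e^{-\beta s})\,\dd s\ge\ln W-\frac{\pi^2k}T-\frac{\gamma T}2\ge\ln\rho_0-\frac\gamma2 .
\]
By Jensen's inequality, some $[s_0,s_0+1]\subset I$ has $\int_{s_0}^{s_0+1}b^2e^{-\beta s}\dd s\ge c\rho_0$.

Put $\alpha=\tanh(s_0/2)$, and let $\chi$ be the coefficient sequence of $b(z)/(1-\alpha z)$. With $1/p+1/p'=1$, \eqref{eq:wiener} gives $\|\chi\|_{p'}\le Cke^{s_0/p'}$. On the other hand,
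\[
\langle b(\tau)\hat\mu,\chi\rangle=\int\frac{b(\lambda)^2}{1-\alpha\lambda}\dd\mu\ge c\,e^{s_0}\int_{s_0}^{s_0+1}b^2e^{-as}\dd s\ge c\,e^{s_0/p'}\rho_0 .
\]
Thus $\|b(\tau)\hat\mu\|_p\ge c\rho_0/k$.

\paragraph{Distance from subspaces} Let $F\subset\ell^p$ have dimension $n<k$, and let $f_j\in F$ be a nearest point to $\tau^j\hat\mu$. Note that $f_j\to0$. For $u$ on the boundary of $[-1,1]^{n+1}$, define Schur's recursion
\[
\phi_{n+1}=0,\qquad \phi_i(z)=\frac{u_i+z\phi_{i+1}(z)}{1+u_iz\phi_{i+1}(z)}\quad(i=n,\dots,0).
\]
Some $u_i$ equals $\pm1$, and then $\phi_i\equiv u_i$. So $b=\phi_0$ is a real Blaschke product of degree at most $n$. Each of its coefficients is odd and continuous in $u$.

By \eqref{eq:wiener} and $f_j\to0$, the map $u\mapsto\sum b_jf_j\in F$ is odd and continuous. The Borsuk--Ulam theorem gives a zero of this map. At that zero,
\[
c\rho_0/k\le\Big\|\sum_jb_j(\tau^j\hat\mu-f_j)\Big\|_p\le(1+\pi k)\sup_j\operatorname{dist}(\tau^j\hat\mu,F).
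\]
Hence some shift is at distance at least $\delta_0=c\rho_0/k^2$ from $F$.

\paragraph{Choice of shifts} Let $D_n$ be the supremum of $|\det(\chi_i(\tau^{n_l}\hat\mu))_{i,l\le n}|$ over all shifts and all unit functionals $\chi_i$, with $D_0=1$. Given $n<k$ shifts, add one at distance at least $\delta_0$ from their span. Add also a unit functional that vanishes on the span and realises this distance. This shows $D_{n+1}\ge\delta_0D_n$.

Choose such a $k\times k$ matrix $G$ with $|\det G|\ge D_k/2$. Its cofactors are at most $D_{k-1}$, so the entries of $G^{-1}$ are at most $2/\delta_0$ in modulus. Then $\|\xi\|_1\le2k^2\delta_0^{-1}\|G\xi\|_\infty$, which proves \eqref{eq:indep}.

\paragraph{Application} For (a), take $\mu=\lambda^{m_0}\mu_a$ and $I=[\ln m_0,\ln m_0+T]$. On $I$ we have $\lambda^{m_0}\ge c$, and $W=m_0^{-\gamma}$.

For (b), take $q=e^{-k/M}$, $\mu=\lambda^K\mu_{a,q}$ and $I=[\ln(M/k)-T,\ln(M/k)]$. Then $\lambda<q$ on $I$, and $W\ge M^\gamma/k$. We obtain offsets $m_l\ge K$ for which the damped rows $(q^{m_l+j-1}J_{m_l+j})_{j\ge1}$ satisfy the required bound with $2\rho$ in place of $\rho$. For large $k$,
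\[
\|(q^{n-1}J_n)_{n>M/4}\|_2\le Ce^{-k/4}M^\gamma<\rho M^\gamma .
\]
So every $m_l\le M/4$, and deleting the columns $j>M/4$ costs at most $\rho M^\gamma\|\xi\|_1$. Removing the damping multiplies rows and columns by factors at least one, which preserves the bound.\qed

\section{Distribution of the fields}\label{app:fields}
\subsection{Proof of Lemma~\ref{lem:density}}
For $n\ge K$ put $X_n=\sum_{j>n}J_jx_j$ and $r_n=\sum_{j>n}J_j\le\infty$. The characteristic function of $X_n$ is $\prod_{j>n}\cos(\xi J_j)$. For large $|\xi|$, at least $c|\xi|^{1/a}$ indices satisfy $\frac12\le|\xi|J_j\le1$. The product is therefore integrable, and $X_n$ has a bounded, uniformly continuous density $f_n$.

Take $n$ so large that $J_j\le r_j$ for all $j>n$. Choosing signs greedily makes the partial sums of $X_n$ converge to any prescribed point of $(-r_n,r_n)$. The variance of the remainder tends to zero, so each such point is in the support of $X_n$. Thus $\{f_n>0\}$ is open and dense in $(-r_n,r_n)$, and $f_n*f_n>0$ on $(-2r_n,2r_n)$.

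Since the rule is long-range, some configuration of the sites $|j|\le n$ contributes a field of modulus below $2r_n$. The full field on the infinite chain therefore has a continuous density that is positive at zero. This field is the limit of $U_m^\infty$ as $m\to\infty$. Each $U_m^\infty$ is the sum of the left tail, with density $f_K$, and an independent variable that converges in law. Its density therefore converges uniformly, which proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:fourier}}
Bounding the indicator of $Q$ by a product of Fej\'er kernels gives
\[
\PP(V\in Q)\le(2\delta)^k\int_{\|\xi\|_\infty\le1/\delta}\ \prod_{j\ge1}|\cos G_\xi(j)|\,\dd\xi,\qquad G_\xi(u)=\sum_l\xi_l(m_l+u)^{-a}.
\]
If $|G_\xi|\le1$ on $[1,\infty)$, the product is at most $\exp(-\frac12\xi^\top\Sigma\xi)$. Such $\xi$ contribute at most $(2\sqrt{2\pi}\,\delta)^k/\sqrt{\det\Sigma}$.

Otherwise, let $u_0\ge1$ be the last point with $|G_\xi(u_0)|=1$. It exists because $G_\xi\to0$, and $|G_\xi|\le1$ on $[u_0,\infty)$. Fix $r\ge2$, depending only on $\eta$ and $C'$, such that $k/\delta\le m_0^{r/2}$ for large $k$. Then $|G_\xi^{(r)}|\le C_r(k/\delta)m_0^{-r}\le C_rm_0^{-r/2}$. The Landau--Kolmogorov inequality on the half-line $[u_0,\infty)$ gives
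\[
\|G_\xi'\|_\infty\le C_r\|G_\xi\|_\infty^{1-1/r}\|G_\xi^{(r)}\|_\infty^{1/r}\le C_r\,m_0^{-1/2}.
\]
So at least $c_r\sqrt{m_0}$ integers $j\ge u_0$ have $\frac12\le|G_\xi(j)|\le1$, and the product is at most $e^{-c_r\sqrt{m_0}}$. These $\xi$ contribute at most $4^ke^{-c_r\sqrt{m_0}}$. For large $k$ this is below $\delta^k$, since $m_0\ge e^{\eta\sqrt k}$ and $\delta^k\ge e^{-C'k^{3/2}}$.

Finally, $\det\Sigma\le1$, because the diagonal entries of $\Sigma$ are at most $Cm_0^{1-2a}\le1$. The two contributions thus add up to at most $(7\delta)^k/\sqrt{\det\Sigma}$.\qed

\end{document}
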